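# DIVERGENT PATH FLOWS IN PARTIAL LINEARIZATION WITH NONINCREASING STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the path flows of the partial linearization method without linesearch converge. We consider acyclic networks with one origin-destination pair, elastic demand, all-or-nothing loading and nonincreasing stepsizes. On every such network whose path flows are not determined by its arc flows, we construct strictly increasing affine costs for which the path flows oscillate forever, although the arc flows converge. One problem serves for every majorant sequence and every Armijo coefficient, under an explicit condition on the start. On the same problem, successive averages and the stepsizes $2/(k+2)$ give divergence from every starting point. In our two-parameter family of problems, divergence occurs on a dense set of parameters, while almost all parameters give convergence to the maximum entropy flow.

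## KEYWORDS

Network Equilibrium Problem, Partial Linearization Method, Majorant Stepsize Rule, Path Flows, Divergence

## 1. INTRODUCTION

The partial linearization method (Mine et al 1981) reduces each iteration for a network equilibrium problem with elastic demand to a shortest path search (Konnov et al 2016). Konnov, Laitinen and Pinyagina (KLP for short) combined it with the rule of (Konnov 2018), in which a failed Armijo test lowers the stepsize along a prescribed majorant. For convex problems they proved that all limit points are equilibria. Their iterates are path flows, and equilibrium path flows are usually not unique. It is therefore natural to ask whether a suitable majorant makes the method select one of them.

The selection of path flows is a long-standing topic in traffic assignment; see (Rossi et al 1989; Bar-Gera et al 2012) for the entropy and proportionality criteria and (Florian et al 2014) for computations with Frank–Wolfe type methods. Convergence theorems for predetermined stepsizes, from (Powell et al 1982) to (Hough 2026; Harks 2026), concern the solution set or a unique solution. The closest negative result is (Bolte et al 2024), where Frank–Wolfe iterates diverge for smooth convex functions built by interpolation around a chosen stepsize rule and starting point.

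In the present paper the objective is a convex quadratic, and it is fixed before the majorant, the Armijo coefficient and the starting point are chosen. We show that no majorant gives convergence when the stepsizes are nonincreasing, the loading is all-or-nothing, and the start is admissible in the sense of Section 3. The cause is the partial linearization itself. At each fork of the network, the choices of shortest paths follow a perturbed rotation of a circle. The response of the demand pushes the relative phase of two forks in one direction, and the stepsizes cannot cancel this drift.

The description of greedy binary choices by rotations comes from sigma-delta modulation (Gray 1987). Its counterpart for conditional gradient methods is herding, whose relation to maximum entropy was examined in (Bach et al 2012).

## 2. PARTIAL LINEARIZATION METHOD

Consider a finite acyclic directed network, possibly with parallel arcs, and one origin-destination (O/D) pair. Let $P$ be the set of all paths joining this pair. The feasible set of path flows and demands is

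$$U=\Big\{u=(x,y)\ \Big|\ x\ge0,\ \sum_{r\in P}x_r=y,\ y\in[\hat\gamma,\check\gamma]\Big\}.$$

The flow $f_a$ on an arc $a$ is the sum of the flows on the paths containing it. The arc costs $c_a(f_a)$ are continuous and strictly increasing, and the disutility $h(y)$ is continuous and strictly decreasing. Let $G(x)$ be the vector of path costs $g_r(x)=\sum_{a\in r}c_a(f_a)$. The equilibria are the minimizers over $U$ of the convex function

$$\psi(u)=\sum_a\int_0^{f_a}c_a(t)\,dt-\sigma(y),\qquad \sigma(y)=\int_0^yh(t)\,dt .$$

By strict convexity, they all have the same arc flows and the same demand.

Given $u^k$, choose any shortest path, and let $g^k$ be its cost. Let $\bar y^k$ maximize $\sigma(y)-g^ky$ on $[\hat\gamma,\check\gamma]$, and let $\bar x^k$ place the whole demand $\bar y^k$ on the chosen path. This is Algorithm A of KLP with all-or-nothing loading. The point $\bar u^k=(\bar x^k,\bar y^k)$ minimizes $\langle G(x^k),x\rangle-\sigma(y)$ over $U$. A *PL sequence* is any sequence

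$$u^{k+1}=u^k+\lambda_kd^k,\qquad d^k=\bar u^k-u^k,\qquad \lambda_k\in(0,1]. \tag{1}$$

The stepsize rule under study is the following.

**Partial linearization method without linesearch (PLWLS)**

*Step 0.* Fix $u^0\in U$, $\beta\in(0,1)$, a majorant $\{\tau_l\}\subset(0,1)$ tending to zero, and $\lambda_0\in(0,\tau_0]$. Put $k=l=0$.

*Step 1.* Compute $d^k$. Stop if $\langle\psi'(u^k),d^k\rangle=0$; otherwise compute $u^{k+1}$ by (1).

*Step 2.* If

$$\psi(u^{k+1})-\psi(u^k)\le\beta\lambda_k\langle\psi'(u^k),d^k\rangle, \tag{2}$$

put $\lambda_{k+1}=\lambda_k$. If not, increase $l$ by one and take any $\lambda_{k+1}\in(0,\min\{\lambda_k,\tau_l\}]$. Increase $k$ by one and return to Step 1.

KLP also permit an increase of the stepsize after a successful test. We exclude this option, so here PLWLS always has nonincreasing stepsizes. The choice $\lambda_k=\tau_l$ with a nonincreasing majorant is included.

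We write $\Delta_k=\psi(u^k)-\min_U\psi$ and $s_k=\sum_{j<k}\lambda_j$. The letter $K$ denotes positive constants independent of $k$.

**Lemma 1** *If the costs and the disutility are affine, then every PL sequence satisfies*

$$\langle\psi'(u^k),d^k\rangle\le-\Delta_k,\qquad \Delta_{k+1}-\Delta_k\le\lambda_k\langle\psi'(u^k),d^k\rangle+K\lambda_k^2. \tag{3}$$

*If also $\lambda_k\to0$ and $s_k\to\infty$, then $\Delta_k\to0$, so the arc flows and the demand converge to their equilibrium values.*

**Proof.** Let $(x^*,y^*)$ be an equilibrium. The concavity of $\sigma$, the minimality of $\bar u^k$ and the convexity of the arc terms give, in turn,

$$\begin{aligned}\langle\psi'(u^k),d^k\rangle&\le\langle G(x^k),\bar x^k-x^k\rangle-\sigma(\bar y^k)+\sigma(y^k)\\&\le\langle G(x^k),x^*-x^k\rangle-\sigma(y^*)+\sigma(y^k)\le-\Delta_k .\end{aligned}$$

The second inequality in (3) holds because $\psi$ is quadratic and $U$ is bounded. Thus $\Delta_{k+1}\le(1-\lambda_k)\Delta_k+K\lambda_k^2$, which yields the last assertion. ∎

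## 3. NETWORK EQUILIBRIUM PROBLEMS WITH A CROSSING NODE

We call a node *crossing* if at least two paths lead to it from the origin and at least two lead from it to the destination. Without such a node our question is trivial.

**Proposition 1** *If there is no crossing node, then the arc flows determine the path flows, and every infinite PLWLS sequence converges.*

**Proof.** On a given path, take the last arc whose tail is reached from the origin by only one path. Its head either is the destination or is reached by at least two paths. In both cases there is only one way to continue to the destination. Hence this arc lies on no other path, and its flow equals the flow on the given path. So the equilibrium is unique. By Theorem 1(ii) of KLP, all limit points of PLWLS minimize a convex $\psi$, and convergence follows. ∎

From now on the network has a crossing node $v$. Take two different paths from the origin to $v$. Follow the second one from the node where they separate until it first meets the first one again. This gives two internally disjoint segments $A_1,A_2$ with common ends, where $A_1$ lies on the first path. Choose $A_3,A_4$ in the same way between $v$ and the destination. Let $A_0$, which may be empty, consist of the remaining arcs of the two paths containing $A_1$ and $A_3$.

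The four paths $A_0\cup A_i\cup A_j$, $i\in\{1,2\}$, $j\in\{3,4\}$, are called *basic*. By acyclicity, every other path has an arc outside $A_0\cup\dots\cup A_4$. In particular, the arc flows do not determine the path flows.

Let $L\ge100$ and $p=(p_1,p_2)\in Q=[1/4,1/3]\times[1/2,2/3]$. Define $C_0(f)=f/L$ and

$$\begin{aligned}C_1(f)&=L+(L-p_1)(f-p_1),& C_2(f)&=L+p_1(f-1+p_1),\\ C_3(f)&=1+(1-p_2/L)(f-p_2),& C_4(f)&=1+(p_2/L)(f-1+p_2).\end{aligned}$$

**Problem $\mathcal N(L,p)$.** An arc of $A_i$ has cost $C_i(f_a)/|A_i|$, and every other arc has cost $5L+f_a$. Put $\varepsilon=1/L$ if $A_0\ne\emptyset$ and $\varepsilon=0$ otherwise. The disutility is $h(y)=g^*+1-y$ with $g^*=L+1+\varepsilon$, and $y\in[0,2]$.

All costs are nonnegative, affine and strictly increasing. Let $F_i\in[0,2]$ be the mean flow on the arcs of $A_i$, with $F_0=y$ if $A_0$ is empty. Then $A_i$ costs $C_i(F_i)$ for $i\ge1$, and $A_0$ costs $\varepsilon F_0$. Basic paths always cost less than $5L$, so every shortest path is basic.

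The equilibria are the flows on basic paths with $y=1$, $F_1=p_1$ and $F_3=p_2$. Indeed, at such a flow all four basic paths cost $g^*=h(1)$, and the equilibrium arc flows are unique. These equilibria form a segment parametrized by the flow $\xi\in[0,p_1]$ on $A_0\cup A_1\cup A_3$.

The choice of a shortest path depends on the signs of

$$\begin{aligned}e_1&=\big(C_1(F_1)-C_2(F_2)\big)/L=F_1-p_1-(p_1/L)(F_1+F_2-1),\\ e_2&=C_3(F_3)-C_4(F_4)=F_3-p_2-(p_2/L)(F_3+F_4-1).\end{aligned}$$

Let $b_1^k,b_2^k\in\{0,1\}$ indicate whether the path chosen at iteration $k$ uses $A_1$ and $A_3$, respectively. Since $e_i$ is affine in $u$, we have

$$e_i^{k+1}=(1-\lambda_k)e_i^k+\lambda_k\Big[\bar y^kb_i^k-p_i\Big(1+\frac{\bar y^k-1}{L}\Big)\Big],\qquad (2b_i^k-1)e_i^k\le0, \tag{4}$$

$$\xi_{k+1}-\xi_k=\lambda_k\big(\bar y^kb_1^kb_2^k-\xi_k\big). \tag{5}$$

Write $t^-=\max\{-t,0\}$ and

$$Y=h(0)-\varepsilon F_0-C_2(F_2)-C_4(F_4)=1-\varepsilon(F_0-1)-p_1(F_2-1+p_1)-\frac{p_2}{L}(F_4-1+p_2).$$

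Then $\bar y^k$ is the projection of $Y_k+L(e_1^k)^-+(e_2^k)^-$ onto $[0,2]$. Each $F_i$ changes by at most $2\lambda_k$ at iteration $k$, so $|Y_{k+1}-Y_k|\le\lambda_k$. If $\Delta_k\to0$, then $e^k\to0$, $Y_k\to1$ and $\bar y^k\to1$. In that case, for large $k$,

$$\bar y^k=Y_k+L(e_1^k)^-+(e_2^k)^- . \tag{6}$$

We call a start $(u^0,\lambda_0)$ *admissible* if $\lambda_0<1$ and at least one of the following holds:

1) $x^0$ loads some nonbasic path;

2) $y^0>1$ and $\lambda_0\le0.7$.

Thus, in a network with more than four paths, every strictly positive $x^0$ is admissible for every $\lambda_0<1$.

**Lemma 2** *Consider a PL sequence for $\mathcal N(L,p)$ with an admissible start and nonincreasing stepsizes. Then $\Delta_k>0$ for all $k$. If $\Delta_k\to0$, then $\lambda_k\to0$. If $\lambda_k\to0$, then $\Delta_k\ge K^{-1}\exp(-2.9s_k)$.*

**Proof.** Put $\eta_k=y^k-1$. The function $\psi-y^2/2$ is convex, so for an equilibrium $u^*$,

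$$\Delta_k\ge\langle\psi'(u^*),u^k-u^*\rangle+\frac{\eta_k^2}{2}=\sum_{r\in P}\big(g_r(x^*)-g^*\big)x_r^k+\frac{\eta_k^2}{2} .$$

Here the coefficients of basic paths vanish, and the others exceed 1.

*Case 1: a nonbasic path is loaded initially.* Its flow is multiplied by $1-\lambda_k$ at iteration $k$. Hence $\Delta_k\ge K^{-1}\prod_{j<k}(1-\lambda_j)$.

*Case 2: only basic paths are loaded.* Then $F_0=F_1+F_2=F_3+F_4=y$ at all iterations. Bound each of the two minima in the shortest path cost by a convex combination:

$$g^k\le\varepsilon y^k+\frac{p_1}{L}C_1+\Big(1-\frac{p_1}{L}\Big)C_2+\frac{p_2}{L}C_3+\Big(1-\frac{p_2}{L}\Big)C_4=g^*+\kappa\eta_k .$$

Here $C_i$ stands for $C_i(F_i^k)$, and $\kappa=\varepsilon+p_1(1-p_1/L)+(p_2/L)(1-p_2/L)\le0.4$. If $\eta_k>0$, we obtain $\bar y^k\ge1-0.4\eta_k$ and $\eta_{k+1}\ge(1-1.4\lambda_k)\eta_k>0$. By induction, $\Delta_k\ge\frac12\eta_0^2\prod_{j<k}(1-1.4\lambda_j)^2$.

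These bounds prove the first and third assertions. If $\Delta_k\to0$, then $F_1^{k+1}-F_1^k=\lambda_k(\bar y^kb_1^k-F_1^k)$ tends to zero. The last factor has absolute value at least $1/5$ for large $k$, so $\lambda_k\to0$. ∎

We will use the following condition on the stepsizes:

$$\lambda_{k+1}\le\lambda_k\ \text{ for all }k,\qquad\lambda_k\to0,\qquad s_k\to\infty. \tag{7}$$

**Lemma 3** *For $\mathcal N(L,p)$, every PLWLS sequence with an admissible start is infinite, satisfies (7), and has $\liminf_k\ln(1/\lambda_k)/s_k\le2.9$.*

**Proof.** By (3) and $\Delta_k>0$, the method does not stop. Suppose that (2) fails only finitely often. Then $\lambda_k$ is eventually a constant $\bar\lambda>0$, and $\Delta_{k+1}\le(1-\beta\bar\lambda)\Delta_k$ for large $k$. So $\Delta_k\to0$, which contradicts Lemma 2.

Hence (2) fails infinitely often and $\lambda_k\to0$. At every failure, (3) gives $(1-\beta)\Delta_k\le K\lambda_k$. By Lemma 2, $\exp(-2.9s_k)\le K\lambda_k$ at infinitely many indices. Both remaining assertions follow. ∎

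## 4. DIVERGENCE OF PATH FLOWS

Consider a PL sequence for $\mathcal N(L,p)$ satisfying (7). By Lemma 1 and (4),

$$e^{k+1}=e^k+\lambda_k(b^k-p+\rho^k),\qquad\rho^k\to0. \tag{8}$$

Put $z^k=e^k/\lambda_k$ and $B=[-p_1,1-p_1]\times[-p_2,1-p_2]$. Distances in the plane are measured in the maximum norm.

The *mass* of a set of indices is the sum of the corresponding $\lambda_k$. A *window* is a set $\{k\mid k'\le k<k''\}$. In any sequence of windows we require that $k'\to\infty$ and that the masses have a positive finite limit. On each window, consider the probability distribution of $(z^k,b^k)$ with weights proportional to $\lambda_k$. A weak limit $\nu$ of these distributions is called a *limit distribution*. The next lemma adapts the Krylov–Bogolyubov averaging argument.

**Lemma 4** *(i) For every $\delta>0$, the indices with $\operatorname{dist}(z^k,B)>\delta$ have finite total mass.*

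*(ii) Every sequence of windows has a subsequence with a limit distribution. Under any limit distribution, $z\in B$ and $(2b_i-1)z_i\le0$ almost surely, and the law of $z$ modulo $\mathbb Z^2$ is invariant under translation by $p$.*

**Proof.** Fix $i$ and $\delta\in(0,1/8]$. Put $S=[-p_i-\delta,1-p_i+\delta]\subset[-1,1]$ and $V_k=\operatorname{dist}(e_i^k,\lambda_kS)$. Let $k$ be so large that $|\rho_i^k|\le\delta$.

If $b_i^k=0$, then $e_i^k\ge0$, and (8) decreases it by an amount between $\delta\lambda_k$ and $(p_i+\delta)\lambda_k$. Hence $\operatorname{dist}(e_i^{k+1},\lambda_kS)\le\max\{V_k-\delta\lambda_k,0\}$. The case $b_i^k=1$ is symmetric. Therefore

$$V_{k+1}\le V_k-\min\{V_k,\delta\lambda_k\}+(\lambda_k-\lambda_{k+1}),$$

and $\sum_k\min\{V_k,\delta\lambda_k\}<\infty$. So the indices with $\operatorname{dist}(z_i^k,S)\ge\delta$ have finite mass. This proves (i), and it gives tightness and $z\in B$ in (ii). The sign condition follows from (4).

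Next, (8) can be written as

$$z^{k+1}=z^k+b^k-p+\rho^k+(1-\lambda_{k+1}/\lambda_k)z^{k+1}.$$

Let $\chi$ be a Lipschitz $\mathbb Z^2$-periodic function. If $|z^{k+1}|\le2$, then

$$\lambda_k|\chi(z^{k+1})-\chi(z^k-p)|\le K(\lambda_k|\rho^k|+\lambda_k-\lambda_{k+1}).$$

Otherwise the left side is at most $K\lambda_{k+1}+K(\lambda_k-\lambda_{k+1})$, and such indices $k+1$ have finite mass by (i). Thus the sums of the left side over our windows tend to zero. Summation by parts also gives

$$\Big|\sum_{k'\le k<k''}\lambda_k\big(\chi(z^{k+1})-\chi(z^k)\big)\Big|\le2\lambda_{k'}\max|\chi|\to0 .$$

It follows that $\int\chi(z-p)\,d\nu=\int\chi(z)\,d\nu$. ∎

Let $\pi(\nu)=\nu\{b=(1,1)\}$. Let $R^\circ$ and $R$ be the images in $\mathbb R^2/\mathbb Z^2$ of the open and closed rectangles with sides $[-p_1,0]$ and $[-p_2,0]$. Lemma 4 implies

$$\nu\{z\in R^\circ\}\le\pi(\nu)\le\nu\{z\in R\}. \tag{9}$$

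We call $p\in Q$ *resonant* if $p=(nt,mt)$, where:

- $m,n$ are coprime positive integers;
- the fractional part $\alpha$ of $mnt$ lies in $[1/3,2/3]$;
- $t$ is irrational, or is rational with reduced denominator at least $16mn(m+n)$.

Note that $n\le2m/3$, $m\ge2$ and $mp_1=np_2$. We put $\varphi(z)=mz_1-nz_2$ and write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 5** *Let $p$ be resonant.*

*(i) Every limit distribution satisfies $\int z_1^-\,d\nu\ge1/36$.*

*(ii) If $\nu'$ and $\nu''$ are limit distributions supported on $\{\|\varphi\|\le1/12\}$ and $\{\|\varphi\|\ge1/3\}$, respectively, then $\pi(\nu')-\pi(\nu'')\ge1/(8mn)$.*

**Proof.** The closed subgroup of the torus generated by $p$ contains $(n/N,m/N)$ for some integer $N\ge16mn(m+n)$. By Lemma 4, the law of $z$ on the torus is invariant under this translation.

(i) The law of $z_1$ modulo 1 is invariant under translation by $1/N'$, where $N'=N/\gcd(n,N)\ge96$. So every open arc has probability at least its length minus $1/96$. Since $z_1\in[-p_1,1-p_1]$,

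$$\int z_1^-\,d\nu\ge\int_0^{p_1}\nu\{-p_1<z_1<-s\}\,ds\ge\frac12\Big(p_1-\frac1{96}\Big)^2>\frac1{36}.$$

(ii) Fix $z$, and consider the sets of $\theta\in\mathbb R/\mathbb Z$ for which $z+(n\theta,m\theta)$ lies in $R^\circ$ or in $R$, respectively. They have the same length $w(z)$, and each consists of at most $m+n$ arcs. Hence the proportion of the points $\theta=j/N$ in either set differs from $w(z)$ by at most $(m+n)/N$. Invariance and (9) give

$$\Big|\pi(\nu)-\int w\,d\nu\Big|\le\frac1{16mn}. \tag{10}$$

To compute $w$, let $\chi_s$ be the 1-periodic indicator of $[-s,0)$, and write $mp_1=np_2=M+\alpha$ with an integer $M$. Counting integers in an interval gives

$$\sum_{j=0}^{m-1}\chi_{p_1}(s+j/m)=M+\chi_\alpha(ms),\qquad\sum_{j=0}^{n-1}\chi_{p_2}(s+j/n)=M+\chi_\alpha(ns).$$

In the integral $w(z)=\int_0^1\chi_{p_1}(z_1+n\theta)\chi_{p_2}(z_2+m\theta)\,d\theta$, replace $\theta$ by $\theta+i/m+j/n$ and average over $0\le i<m$, $0\le j<n$. As $m$ and $n$ are coprime, we get

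$$mn\,w(z)=\int_0^1\big(M+\chi_\alpha(mz_1+mn\theta)\big)\big(M+\chi_\alpha(nz_2+mn\theta)\big)\,d\theta=M^2+2M\alpha+\omega(\|\varphi(z)\|).$$

Here $\omega(s)$ is the overlap of two arcs of length $\alpha$ displaced by $s$. It is nonincreasing on $[0,1/2]$ and equals $\alpha-s$ for $s\le1/3$. Thus $\int w\,d\nu'-\int w\,d\nu''\ge1/(4mn)$, and (10) completes the proof. ∎

We can now prove divergence. The stepsizes in the next theorem may be chosen in advance or adaptively.

**Theorem 1** *Let $\Gamma>0$, $L\ge3000(2\Gamma+5)$, and let $p$ be resonant. Consider any PL sequence for $\mathcal N(L,p)$, with any starting point and any choice among equally short paths. Suppose that its stepsizes satisfy (7) and*

$$\liminf_{k\to\infty}\frac{\ln(1/\lambda_k)}{s_k}<\Gamma. \tag{11}$$

*Then the arc flows and the demand converge to equilibrium, but*

$$\limsup_{k\to\infty}\xi_k-\liminf_{k\to\infty}\xi_k\ge\frac1{288\,m^2nL}. \tag{12}$$

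**Proof.** The first assertion is contained in Lemma 1. We prove (12) in three steps.

*Step 1: windows with nearly constant stepsize.* Put $T=120/(mL)$, so that $\Gamma T\le0.01$. Let $k_j$ be the first index with $s_{k_j}\ge jT$. The windows $\{k\mid k_j\le k<k_{j+1}\}$ have masses tending to $T$. Infinitely many of them satisfy

$$\ln(\lambda_{k_j}/\lambda_{k_{j+1}})\le\Gamma T .$$

Otherwise, for all large $j$ and all $k$ in the $j$th window, we would have $\ln(1/\lambda_k)\ge\Gamma Tj-K\ge\Gamma s_k-K-\Gamma T$, contrary to (11).

We keep only these windows. Since $B\subset[-3/4,3/4]^2$, Lemma 4(i) allows us to delete from each an initial part, of mass tending to zero, so that the new first index $k'$ has $|z^{k'}|\le0.8$. We write $k''=k_{j+1}$. Below, $o(1)$ refers to this sequence of windows.

For large $k$, (8) and the sign condition in (4) give $|e_i^{k+1}|\le\max\{|e_i^k|,0.8\lambda_k\}$. Hence $|e^k|\le0.8\lambda_{k'}$ for $k\ge k'$, and

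$$|z^k|\le0.8\exp(0.01)<0.81\qquad(k'\le k\le k'').$$

*Step 2: the phase makes a full turn.* Put $\mu_k=\lambda_kY_k$ and

$$\Phi_k=\frac{me_1^k-ne_2^k}{\mu_k}=\frac{\varphi(z^k)}{Y_k},\qquad j_k=mb_1^k-nb_2^k\in\mathbb Z .$$

Since $mp_1=np_2$, (4) gives $\mu_{k+1}\Phi_{k+1}=(1-\lambda_k)\mu_k\Phi_k+\lambda_k\bar y^kj_k$. Divide by $\mu_k$ and substitute (6) to obtain

$$\Phi_{k+1}-\Phi_k=j_k+\lambda_kD_k+J_k, \tag{13}$$

where

$$D_k=L(z_1^k)^-j_k,\qquad J_k=\Big(1-\frac{\mu_{k+1}}{\mu_k}\Big)\Phi_{k+1}-\lambda_k\Phi_k+\frac{\lambda_k(z_2^k)^-j_k}{Y_k}+\lambda_kD_k\Big(\frac1{Y_k}-1\Big).$$

If $z_1^k<0$, then $b_1^k=1$ and $j_k\ge m-n\ge m/3$. So on our windows

$$0\le\frac{mL}{3}(z_1^k)^-\le D_k\le mL. \tag{14}$$

On all sufficiently late windows we have $|\Phi_k|\le2m$ and $|(z_2^k)^-j_k/Y_k|\le m$. Moreover, $|Y_{k+1}-Y_k|\le\lambda_k$ implies

$$|1-\mu_{k+1}/\mu_k|\le\ln(\lambda_k/\lambda_{k+1})+\lambda_k/Y_k .$$

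Summing over a window, we find

$$\sum_{k'\le k<k''}|J_k|\le2m(\Gamma T+T)+2mT+mT+o(1)=\frac{120(2\Gamma+5)}{L}+o(1)\le\frac1{25}+o(1).$$

Define the nondecreasing sequence $\Theta_k=\Phi_{k'}+\sum_{k'\le i<k}\lambda_iD_i$. By (13) and $Y_k\to1$, all sufficiently late windows satisfy

$$\|\varphi(z^k)-\Theta_k\|\le1/24\qquad(k'\le k\le k''). \tag{15}$$

Pass to a subsequence with a limit distribution. Then (14) and Lemma 5(i) give

$$\Theta_{k''}-\Theta_{k'}\ge\frac{mL}{3}\cdot\frac{T}{36}-o(1)=\frac{10}{9}-o(1)>\frac{13}{12}.$$

*Step 3: the path flow oscillates.* Let $\varphi_0\in\{0,1/2\}$. The interval $[\Theta_{k'},\Theta_{k''}]$ contains $[\zeta-1/24,\zeta+1/24]$ for some $\zeta\equiv\varphi_0\pmod1$. Since $0\le\Theta_{k+1}-\Theta_k\le mL\lambda_k$, the sequence $\Theta_k$ remains in the latter interval during a subwindow of mass at least $T'-o(1)$, where $T'=1/(12mL)$. Shorten these subwindows so that their masses tend to $T'$. By (15), $\|\varphi(z^k)-\varphi_0\|\le1/12$ on them.

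After passing to subsequences, the two values of $\varphi_0$ yield limit distributions $\nu'$ and $\nu''$ as in Lemma 5(ii). Let $\overline\xi$ and $\underline\xi$ be the upper and lower limits of $\xi_k$, and put $\Omega=\overline\xi-\underline\xi$. Sum (5) over the subwindows of each kind and use $\bar y^k\to1$. In the limit,

$$\Omega\ge T'\big(\pi(\nu')-\overline\xi\big),\qquad-\Omega\le T'\big(\pi(\nu'')-\underline\xi\big).$$

Subtraction gives $(2+T')\Omega\ge T'/(8mn)$. Hence $\Omega\ge T'/(24mn)$, which is (12). ∎

The next theorem answers the question posed in the introduction. Its second part shows what any other nonincreasing stepsize rule must give up to obtain convergence.

**Theorem 2** *Let $\Gamma\ge3$, $L\ge3000(2\Gamma+5)$, and let $p$ be resonant. Consider $\mathcal N(L,p)$ with an admissible start.*

*(i) For every $\beta\in(0,1)$ and every majorant, each PLWLS sequence is infinite and satisfies (12). In particular, it does not converge.*

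*(ii) If a PL sequence with nonincreasing stepsizes converges to an equilibrium, then $\Delta_k\ge K^{-1}k^{-3/\Gamma}$ for all $k\ge1$.*

**Proof.** Assertion (i) follows from Lemma 3 and Theorem 1.

In (ii) we have $\Delta_k\to0$, so Lemma 2 gives (7). By Theorem 1, condition (11) must fail. With $\Gamma'=29\Gamma/30$, it follows that $\lambda_k\le\exp(-\Gamma's_k)$ for large $k$. For such $k$,

$$\exp(\Gamma's_{k+1})-\exp(\Gamma's_k)=\exp(\Gamma's_k)\big(\exp(\Gamma'\lambda_k)-1\big)\le2\Gamma' .$$

Thus $\exp(\Gamma's_k)\le Kk$, and Lemma 2 gives $\Delta_k\ge K^{-1}k^{-2.9/\Gamma'}=K^{-1}k^{-3/\Gamma}$. ∎

Since $\Gamma$ is arbitrary, no positive power rate can be guaranteed together with convergence of the path flows in this class of methods.

## 5. CONVERGENT CASES AND EXAMPLES

Neither the arithmetic assumption on $p$ nor condition (11) can be dropped from Theorem 1. Let $u^\circ$ be the equilibrium with $\xi=p_1p_2$. At $u^\circ$ the choices at the two forks are independent, so it has the largest path flow entropy among the equilibria.

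**Theorem 3** *A PL sequence for $\mathcal N(L,p)$ converges to $u^\circ$ in each of the following cases.*

*(i) The numbers $1,p_1,p_2$ are rationally independent and (7) holds. This includes PLWLS with an admissible start.*

*(ii) The pair $p=(nt,mt)$ is resonant, $t$ is irrational, and $\lambda_k=1/((k+3)\ln(k+3))$.*

**Proof.** We first show that $z$ is uniform on the torus under every limit distribution $\nu$.

*Case (i).* The multiples of $p$ are dense in the torus by Kronecker's theorem, so this follows from Lemma 4. Lemma 3 covers PLWLS.

*Case (ii).* The law of $z$ is invariant under the circle $\{(n\theta,m\theta)\}$, whose cosets are labeled by $\varphi(z)$ modulo 1. Conditionally on a coset, each $z_i$ is uniform on $[-p_i,1-p_i]$. The conditional mean of the real number $\varphi(z)$ is therefore

$$m(1/2-p_1)-n(1/2-p_2)=(m-n)/2\ne0 .$$

For large $k$, (8) moves each $e_i^k$ by an amount between $0.2\lambda_k$ and $0.8\lambda_k$, in the direction opposite to its sign if it is nonzero. So $|z^k|\le1$ implies $|e^{k+1}|\le0.8\lambda_k\le\lambda_{k+1}$. By Lemma 4(i), $\{z^k\}$ is bounded.

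Since $1-\lambda_{k+1}/\lambda_k=1/(k+3)+O(\lambda_k)$, identity (13) gives, for each smooth 1-periodic function $\chi$,

$$\chi(\Phi_{k+1})-\chi(\Phi_k)=\frac{\chi'(\Phi_{k+1})\Phi_{k+1}}{k+3}+O(\lambda_k).$$

Divide by $\ln(k+3)$ and sum over the windows defining $\nu$. The left side tends to zero by summation by parts, and the error term also tends to zero. Hence

$$0=\int\chi'(\varphi)\varphi\,d\nu=\frac{m-n}{2}\int\chi'(\varphi)\,d\nu .$$

So $\varphi$ is uniform modulo 1, and $z$ is uniform on the torus.

In both cases, (9) now gives $\pi(\nu)=p_1p_2$. Take any $T\in(0,1)$, and let $k_j$ be the first index with $s_{k_j}\ge jT$. Between $k_j$ and $k_{j+1}$, $\xi_k$ changes by at most $2T+o(1)$. Summing (5), we get

$$|\xi_{k_{j+1}}-p_1p_2|\le(1-T)|\xi_{k_j}-p_1p_2|+2T^2+o(1).$$

It follows that $\limsup_k|\xi_k-p_1p_2|\le4T$. Since $T$ is arbitrary and all limit points are equilibria, $u^k\to u^\circ$. ∎

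**Example 1.** Take three nodes in a row, with two parallel arcs between consecutive nodes. Let $p=(0.27,0.54)$ and $L=33000$. This pair is resonant with $m=2$, $n=1$ and $t=27/100$, and we may take $\Gamma=3$.

PLWLS diverges for every $\beta$ and every majorant whenever $y^0>1$ and $\lambda_0\le0.7$. For the stepsizes $1/(k+1)$, $2/(k+2)$ and $(k+1)^{-\gamma}$ with $0<\gamma<1$, the limit in (11) equals $1$, $1/2$ and $0$, respectively. All these rules diverge from every starting point.

**Example 2.** In Example 1, fix the demand at 1, take $\lambda_k=1/(k+1)$, and resolve ties in favor of $A_2$ and $A_4$. Then $(k+1)e^{k+1}=ke^k+b^k-p$. For $k\ge1$, the vectors $ke^k$ stay in a bounded part of $\frac1{100}\mathbb Z^2$, and each determines the next. So $\{b^k\}$ is eventually periodic and the path flows converge. The divergence of successive averages in Example 1 is therefore caused by the demand step.

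**Example 3.** Fix any network with a crossing node and put $L=33000$. Let $p^\circ$ be an interior point of $Q$. Choose reduced fractions $n/m\to p_1^\circ/p_2^\circ$ with $m\to\infty$. For each of them choose an irrational $t$ within $1/(mn)$ of $p_2^\circ/m$ such that the fractional part of $mnt$ lies in $[1/3,2/3]$. The resonant pairs $(nt,mt)$ tend to $p^\circ$.

Consequently, with admissible starts, PLWLS diverges for every majorant on a dense subset of $Q$. By Theorem 3(i), it converges for every majorant on a subset of full measure.

## 6. CONCLUSION

For an acyclic network with one O/D pair, the convergence of PLWLS depends on the presence of a crossing node. Without one, the equilibrium is unique and the method converges. With one, a single problem with affine data makes the path flows diverge for every majorant and every admissible start. Thus the convergence theorem of KLP cannot be strengthened to convergence of the whole sequence by any choice of the majorant.

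These results assume nonincreasing stepsizes and all-or-nothing loading. The divergent parameters form a null set in our family. The constants were not optimized, and the oscillation guaranteed by (12) is very small. We have not settled whether stepsize increases or an exact linesearch can restore convergence on these problems.
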